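\documentclass[aps,pra,onecolumn,notitlepage,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}

\begin{document}

\title{Single-layer global shadow estimation for almost all target states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows predict fidelities with target states that are named only after the measurement. Known efficient schemes covering all stabilizer targets use growing depth or many auxiliary qubits. We determine what is needed when an exponentially small fraction of the targets may be excluded, while the measured state remains arbitrary. Targets may be Haar random, uniformly random stabilizer states, or random Clifford rotations of any pure state. For large $n$, one layer of fewer than $n/2$ controlled-phase gates on a random matching, without auxiliary qubits or feedforward, gives an unbiased fidelity estimator of variance at most $3.2$. We also find the cost of using fewer gates. At fixed error $\epsilon$, away from a sequence of thresholds $1/6,1/20,\dots$, the optimal number of copies for single-copy, target-independent measurements with $G\le n$ two-qubit gates is $\Theta([n/(G+\sqrt n)]^{2j})$, where $j\sim\log_3(1/\epsilon)$ counts the thresholds above $\epsilon$. The lower bound allows adaptivity between copies for Haar-random targets, and assumes its absence for the other ensembles. In particular, ordinary Pauli shadows estimate the fidelity with almost every state from $O(n^j)$ copies.
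\end{abstract}

\maketitle

\section{Introduction}

The fidelity $F=\langle\psi|\rho|\psi\rangle$ between a prepared state $\rho$ and a pure target $\psi$ is a basic figure of merit for a quantum processor. Stabilizer states and the outputs of random circuits are among the most common targets. Both are typically so entangled that few-qubit marginals say almost nothing about $F$. An estimate of $F$ should also be valid without a noise model, since the errors of the device are the very thing under investigation.

Direct fidelity estimation~\cite{FL} tailors the measurement to $\psi$. Classical shadows~\cite{HKP} allow $\psi$ to be chosen afterwards, and global Clifford measurements achieve error $\epsilon$ with $O(\epsilon^{-2})$ copies. Much recent work lowers the cost of these measurements. Gluing constructions reach depth $O(\log\log n)$ on all-to-all architectures~\cite{SHH}, with later work providing unbiased estimators~\cite{COK} and removing auxiliary qubits from low-depth designs~\cite{DCM}. Zhang \emph{et al.}~\cite{SPS} introduced shallow phase shadows, which apply $O(n\log n)$ commuting $CZ$ gates on a sparse random graph. Their circuits run in constant depth with $O(n\log n)$ auxiliary qubits and feedforward, and they prove small bias and subexponential variance for every stabilizer target. Adding random single-qubit Clifford gates turns such circuits into relative-error state $3$-designs~\cite{ZCYZ}.

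A second line of work uses almost no entangling gates and solves a weaker task. Huang, Preskill and Soleimanifar~\cite{HPS} certify almost all states with single-qubit measurements. Later tests cover all states by adapting to the target~\cite{GHO}, or reach constant robustness for almost all states using a joint measurement on $O(\log n)$ qubits~\cite{CLSW}; see also Ref.~\cite{Mao}. Such tests locate the infidelity only up to a multiplicative factor. Sun \emph{et al.}~\cite{SWBF} use the data of Ref.~\cite{HPS} for estimation, with a bias that is small for inputs near the target. These developments leave a basic question: \emph{how much entangling circuitry is needed to estimate the fidelity of an arbitrary state with a typical target?}

We show that one layer of gates gives the sample complexity of global Clifford shadows. For every gate budget up to $n$, we also determine the optimal sample complexity at fixed error, apart from a sequence of threshold errors. Our starting point is the ensemble of Ref.~\cite{SPS}, thinned until its interaction graph is a matching.

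\section{Overview of main results}

Call an ensemble of pure $n$-qubit states \emph{generic} if $\Ex\,\psi^{\otimes4}$ commutes with $C^{\otimes4}$ for every Clifford unitary $C$. Examples are the Haar measure, any state $4$-design, uniformly random stabilizer states, and the Clifford orbit of any pure state. A property holds for \emph{almost all targets} if, in every generic ensemble and for all large $n$, it fails with probability at most $2^{-cn}$, where $c>0$ is a constant. The input $\rho$ is always chosen after the target and may depend on it arbitrarily.

\begin{theorem}[One layer suffices]\label{th:one}
Apply random single-qubit Clifford gates, then $CZ$ gates on $\lfloor(n-1)/2\rfloor$ uniformly random disjoint pairs, and measure every qubit in the $X$ basis. For almost all targets $\psi$, the following hold for all inputs $\rho$.
\begin{enumerate}
\item[(i)] The canonical shadow estimator of $F$ is unbiased and has variance at most $3.2$. For a stabilizer target it can be evaluated in expected time $O(n^3)$.
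\item[(ii)] An estimator that uses only the overlap of $\psi$ with the observed basis vector has bias at most $2/n$ and variance at most $3.2$.
\end{enumerate}
\end{theorem}

By median of means, $O(\epsilon^{-2}\log(M/\delta))$ copies therefore give the fidelities with any $M$ nonexceptional targets, to any error $\epsilon$, with failure probability $\delta$.

With fewer gates, the cost is governed by the thresholds
\begin{equation}\label{eq:thr}
\epsilon_j=\inf_{\mu\in\mathbb R,\ \deg q\le j}\ \sup_{k=0,1,2,\dots}\bigl|\mu+3^{-k}q(k)-\delta_{k,0}\bigr|,
\end{equation}
where $q$ is a real polynomial. Appendix~\ref{ap:thr} shows that
\begin{equation}\label{eq:thrb}
\epsilon_0=\frac16,\qquad\epsilon_1=\frac1{20},\qquad\frac{3^{-j-1}}{8(j+1)}\le\epsilon_j\le3^{-j-1}.
\end{equation}

A \emph{measure-first protocol with budget $G$} measures copies one at a time, keeps no quantum memory between them, and learns the target only afterwards. On each copy it may use at most $G$ two-qubit gates, together with arbitrary single-qubit operations, auxiliary qubits, mid-circuit measurements and feedforward. It is \emph{nonadaptive} if the procedure applied to a copy does not depend on outcomes from earlier copies. It \emph{succeeds on $\psi$} if, for every $\rho$, it returns $F$ to within $\epsilon$ with probability at least $9/10$.

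\begin{theorem}[Optimal trade-off between gates and copies]\label{th:two}
Fix $\epsilon\in(0,1/2)$ different from every threshold, and let $j$ be the least index with $\epsilon_j<\epsilon$. For $0\le G\le n$, put $\Gamma=n/(G+\sqrt n)$. The following hold for large $n$, with constants depending only on $\epsilon$.
\begin{enumerate}
\item[(i)] A nonadaptive measure-first protocol, using at most $G$ gates $CZ$ in one layer and no auxiliary qubits, succeeds on almost all targets with $O(\Gamma^{2j})$ copies. For $G=0$ its measurements are uniformly random Pauli bases.
\item[(ii)] Every measure-first protocol with budget $G$ that succeeds on $9/10$ of Haar-random targets uses $\Omega(\Gamma^{2j})$ copies. For nonadaptive protocols, this holds in every generic ensemble.
\end{enumerate}
\end{theorem}

Without entangling gates, the cost is thus $\Theta(1)$ for $1/6<\epsilon<1/2$, is $\Theta(n)$ for $1/20<\epsilon<1/6$, and gains a factor $n$ at each further threshold. By Eq.~\eqref{eq:thrb}, $j=\log_3(1/\epsilon)-O(\log\log(1/\epsilon))$. Hence no target-independent single-qubit scheme handles Haar-random targets and all inputs with $\mathrm{poly}(n,1/\epsilon)$ copies. The first $\sqrt n$ gates change the cost by at most a constant factor. For $\epsilon<1/6$, the cost is bounded in $n$ exactly when $G=\Omega(n)$.

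Unlike the guarantees of Refs.~\cite{SHH,COK,SPS,ZCYZ}, ours allow an exceptional set of targets. We make no claim about an individual structured target such as a GHZ or cluster state. The statements are asymptotic, and the constant $c$ in our proof is small.

Several ingredients have precedents. Bell-basis shadows were studied by Ippoliti~\cite{Ipp}, and our simplest estimator is the linear cross-entropy score~\cite{Arute} in a random basis. The three functions in Sec.~\ref{sec:ens} parallel the Shor--Laflamme and Rains enumerators~\cite{SL,Rains}. Fourth moments of Clifford orbits were characterized in Ref.~\cite{ZKGG}. The duality and complex analysis behind Eq.~\eqref{eq:thr} follow ideas from population recovery~\cite{PSW,DOS}, which Flammia and O'Donnell~\cite{FO} applied to Pauli channels. The main new step is Proposition~\ref{pr:main}, which controls bias and variance for all inputs at once.

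Section~\ref{sec:ens} defines the circuits and estimators. Section~\ref{sec:prot} states the general guarantee and derives Theorem~\ref{th:two}(i). Section~\ref{sec:unb} derives Theorem~\ref{th:one}. The appendices contain the remaining proofs.

\section{Circuit ensemble and estimators}\label{sec:ens}

\subsection{The matching ensemble}

Let $D=2^n$. We regard Pauli strings modulo phase as elements of $\mathbb F_2^{2n}$, written additively, and use the same letter for the Hermitian operator. Write $|P|$ for the weight and $\sigma(P)=(-1)^{|P|}$. Let $\chi(P,Q)=\pm1$ according as $P$ and $Q$ commute or anticommute. Put $\psi_P=\tr(\psi P)$ and $\Psi_P=\psi_PP$, so that $\psi=D^{-1}\sum_P\Psi_P$.

The ensemble $\mathcal E_s$ consists of the circuits
\begin{equation}
U=H^{\otimes n}\prod_{\{i,i'\}\in\mathcal M}CZ_{i,i'}\ \bigotimes_{i=1}^nC_i ,
\end{equation}
where $\mathcal M$ is a uniformly random set of $s$ disjoint pairs and the $C_i$ are independent uniform single-qubit Clifford gates. Measuring in the computational basis gives an outcome $b$ and a snapshot $\Phi_{U,b}=U^\dagger|b\rangle\langle b|U$.

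Let $L_U$ be the group of $D$ strings diagonalized by $U$. It is a product of local groups. An unpaired qubit contributes the identity and one uniformly random nonidentity Pauli operator. A pair contributes the identity and the three strings $P\otimes\pi(P)$, for a uniformly random permutation $\pi$ of $\{X,Y,Z\}$. We write
\begin{equation}
p(P)=\Pr(P\in L_U),\qquad p(P,Q)=\Pr(P,Q\in L_U).
\end{equation}
A Pauli error $E$ flips a pattern $x_U(E)\in\{0,1\}^n$ of outcome bits, meaning $E\Phi_{U,b}E=\Phi_{U,b\oplus x_U(E)}$. This pattern is zero exactly when $E\in L_U$.

\subsection{Estimators and their response to errors}

Given a real \emph{kernel} $h_U$ on $\{0,1\}^n$, define
\begin{equation}\label{eq:f}
f=\sum_xh_U(x)\bigl(D\,|\langle b\oplus x|U|\psi\rangle|^2-1\bigr).
\end{equation}
If $UPU^\dagger=\pm Z^z$, put $g_U(P)=\sum_xh_U(x)(-1)^{x\cdot z}$, and put $g_U=0$ outside $L_U$. Expanding the snapshots in Pauli strings gives $\sum_bf\,\Phi_{U,b}=\sum_{P\ne0}g_U(P)\Psi_P$. Therefore
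\begin{equation}\label{eq:mean}
\Ex_\rho f=\tr(\rho A[a]),\qquad A[a]:=\sum_{P\ne0}a(P)\Psi_P,\qquad a:=\Ex_Ug_U .
\end{equation}

For a function $a$ on Pauli strings, define
\begin{equation}
\hat a(E)=D^{-1}\sum_P\chi(E,P)a(P),\qquad\check a=\widehat{\sigma a}.
\end{equation}
Let $\tau_U\in\{0,1\}^n$ mark the unpaired qubits. For $P\in L_U$ we have $\chi(E,P)=(-1)^{x_U(E)\cdot z}$. Since pairs contribute even weight, we also have $\sigma(P)=(-1)^{\tau_U\cdot z}$. Fourier inversion yields
\begin{equation}\label{eq:resp}
\hat a(E)=\Ex_U\,h_U\bigl(x_U(E)\bigr),\qquad\check a(E)=\Ex_U\,h_U\bigl(x_U(E)\oplus\tau_U\bigr).
\end{equation}
The first function is the response of the kernel to an error $E$. The second is its response to $E$ combined with the spin flip $\psi\mapsto\tilde\psi=Y^{\otimes n}\psi^{\mathsf T}Y^{\otimes n}$. A perfect matching has $\tau_U=0$ and cannot distinguish $\psi$ from $\tilde\psi$. This is why Theorem~\ref{th:one} leaves one or two qubits unpaired.

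We call a protocol \emph{regular} in either of the following cases.
\begin{enumerate}
\item[(I)] $s=\lfloor(n-1)/2\rfloor$, and $\max_{U,P}|g_U(P)|\le\mathrm{poly}(n)$.
\item[(II)] $s\le n/1000$ is fixed or random, $h_U(x)$ depends only on $s$ and $x$, and $\sum_x|h_U(x)|\le\mathrm{poly}(n)$.
\end{enumerate}

\section{The matching shadow protocol}\label{sec:prot}

\subsection{Guarantees for arbitrary inputs}

For almost all targets, the worst input is no worse than a Pauli error, possibly combined with a spin flip.

\begin{prop}[Bias and second moment]\label{pr:main}
Fix a regular protocol and $\lambda\in[0,1]$. Let $\mathcal I$ be the smallest interval containing $0$ and all values of $\hat a-\lambda\delta_0$ and $\check a$. For almost all targets and all inputs,
\begin{align}
\operatorname{dist}\bigl(\Ex_\rho f-\lambda F,\ \mathcal I\bigr)&\le2^{-cn},\label{eq:bias}\\
\Ex_\rho f^2&\le V+2V_\infty+2^{-cn},\label{eq:var}
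\end{align}
where $V=\Ex_U\sum_xh_U(x)^2$ and $V_\infty=\Ex_U\max_xh_U(x)^2\le V$.
\end{prop}

The proof is in Appendix~\ref{ap:main}. It separates the large values of $a$, $\hat a$ and $\check a$. Those of $a$ multiply Pauli expectations that are typically tiny. Those of $\hat a$ and $\check a$ multiply projectors onto the nearly orthogonal vectors $E|\psi\rangle$ and $E|\tilde\psi\rangle$. A fourth-moment inequality shows that everything else has small operator norm.

As a first example, take $s=0$ and $h=\delta_0$. Then $\hat a(E)=3^{-|E|}$ and $0\le\check a\le(2/3)^n$. Using $\lambda=1$ and $\lambda=2/3$ gives, up to exponentially small terms,
\begin{equation}
\tfrac23(1-F)\le1-\Ex_\rho f\le1-F,\qquad\Ex_\rho f^2\le3 .
\end{equation}
For almost all targets, the cross-entropy score in random Pauli bases thus determines the infidelity to within a factor $3/2$, whatever the noise in the preparation.

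\subsection{Estimation with few or no entangling gates}

\begin{proof}[Proof of Theorem~\ref{th:two}(i)]
Choose $\mu$ and $q$ for which the supremum in Eq.~\eqref{eq:thr} is some $\epsilon'<\epsilon$. Letting $k\to\infty$ shows $|\mu|\le\epsilon'$. Write $q(k)=\sum_{r\le j}c_r(k)_r$, where $(k)_r=k(k-1)\cdots(k-r+1)$. It suffices to construct a regular protocol with $V=O(\Gamma^{2j})$, with $\check a$ exponentially small, and with
\begin{equation}\label{eq:goal}
\bigl|\hat a(E)-3^{-|E|}q(|E|)\bigr|\le(\epsilon-\epsilon')/2\quad\text{for all }E .
\end{equation}
Indeed, Proposition~\ref{pr:main} with $\lambda=1$ then bounds the bias of $f+\mu$ by $(\epsilon+\epsilon')/2+o(1)$ and its variance by $O(\Gamma^{2j})$. Chebyshev's inequality finishes the proof.

\emph{Case $j=0$ or $G\le j\sqrt n$.} Take $s=0$. Set $h(x)=c_r\,r!\,2^{-r}$ if $|x|=r\le j$, and $h(x)=0$ otherwise. An error of weight $k$ flips exactly $r$ outcomes with probability $\binom kr2^r3^{-k}$, so $\hat a(E)=3^{-k}q(k)$. It flips at least $n-j$ outcomes with probability at most $\binom nj(2/3)^{n-j}$, so $\check a$ is exponentially small. Finally, $V=O(n^j)=O(\Gamma^{2j})$.

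\emph{Case $j\ge1$ and $G>j\sqrt n$.} Put $\ell=\lfloor\min(G,\delta n)/j\rfloor$, with a constant $\delta\le1/1000$ chosen below. Let $p_s$ be the function $p$ for $\mathcal E_s$. We claim that for $r\le j$, uniformly in $k=|E|$,
\begin{equation}\label{eq:diff}
\Bigl(\frac n{2\ell}\Bigr)^r\sum_{l=0}^r(-1)^l\binom rl\,p_{l\ell}(E)=(k)_r\,3^{-k}+O(\ell/n).
\end{equation}
This is exact for $r=0$. For $r\ge1$, draw $r$ disjoint blocks of $\ell$ random pairs each. Switching on the gate of one pair multiplies $\Pr(E\in L_U)$ by $1$, $0$ or $3$, according as $E$ has weight $0$, $1$ or $2$ on that pair. Let $\varphi_i$ be the product of these factors over block $i$, and let $k_i$ be the weight of $E$ on that block. The sum in Eq.~\eqref{eq:diff} equals $3^{-k}\,\Ex\prod_i(1-\varphi_i)$.

The product vanishes if some $k_i=0$. It equals $1$ if every $k_i=1$, which has probability $(k)_r(2\ell/n)^r(1+O(k\ell/n))$. In the remaining case its modulus is at most $3^{k/2}$. That case requires $\sum_ik_i\ge r+1$, which has probability at most $k^{r+1}(2r\ell/n)^{r+1}$. Since $k^{r+1}3^{-k/2}$ is bounded, Eq.~\eqref{eq:diff} follows.

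Now draw $l$ uniformly from $\{0,\dots,j\}$, use $s=l\ell\le G$ pairs, and take
\begin{equation}
h(x)=\delta_{x,0}\,(j+1)(-1)^l\sum_{r=l}^jc_r\binom rl\Bigl(\frac n{2\ell}\Bigr)^r .
\end{equation}
Equations~\eqref{eq:resp} and~\eqref{eq:diff} give Eq.~\eqref{eq:goal} once $\delta$ is small enough. Flipping every unpaired outcome has probability at most $(2/3)^{n-2s}$, so $\check a$ is exponentially small. Also $V=O((n/\ell)^{2j})=O(\Gamma^{2j})$.
\end{proof}

\subsection{Limitations}

Both constructions are extrapolations. A random single-qubit error multiplies a Pauli component of weight $w$ by $z=1-4w/(3n)$. The components of a typical target concentrate at $z=0$. A measurement with $G$ gates mainly sees those with $|z-1/3|=O(1/\Gamma)$. Reaching $z=0$ to accuracy $\epsilon$ takes $j$ derivatives at $z=1/3$, and each derivative costs a factor $\Gamma^2$ in variance. Appendix~\ref{ap:low} proves that this cost is unavoidable, which is Theorem~\ref{th:two}(ii).

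\section{Exactly unbiased single-layer shadows}\label{sec:unb}

With a nearly perfect matching, the measured weights are centered at $z=0$, and no extrapolation is needed.

\begin{proof}[Proof of Theorem~\ref{th:one}]
Here $s=\lfloor(n-1)/2\rfloor$. We begin with (ii), for which $h=\delta_0$ and $V=V_\infty=1$. Let $|E|=k\ge1$. If $E\in L_U$, a fixed qubit of its support must be unpaired or paired inside the support. This has probability at most $(k+1)/(n-1)$. In addition, at least $k/2$ independent local conditions of probability $1/3$ must hold. If $x_U(E)=\tau_U$, the unpaired qubits must lie in the support and be flipped, and at least $(k-2)/2$ pairs must match. Thus
\begin{equation}
0\le\hat a(E)\le\frac{(k+1)3^{-k/2}}{n-1}\le\frac{1.2}{n-1},\qquad
0\le\check a(E)\le\frac kn\cdot\frac23\cdot3^{-(k-2)/2}\le\frac4{3n}.
\end{equation}
Since $\hat a(0)=1$ and $\check a(0)=0$, Proposition~\ref{pr:main} gives (ii).

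For (i), choose the kernel with $g_U(P)=1/(Dp(P))$ on $L_U$. Then $a=1/D$. Hence $f+1/D$ is unbiased for every target, and it is the canonical shadow estimator. We must check that $g_U$ is well defined and bounded.

Let $\beta_m$ be the mass function of $\mathrm{Bin}(m,3/4)$. The weight of a uniform element of $L_U$ is distributed as $2\,\mathrm{Bin}(s,3/4)+\mathrm{Bin}(n-2s,1/2)$. Its mass function $\varpi$ is positive on $\{0,\dots,n\}$. By symmetry $p(P)$ depends only on $w=|P|$, so on $L_U$,
\begin{equation}
g_U(P)=g(w):=\beta_n(w)/\varpi(w).
\end{equation}
Suppose $|v-2i|\le1$ and $i_1+i_2=v$. Then $i$ lies between $i_1$ and $i_2$, and unimodality gives $\beta_s(i_1)\beta_s(i_2)\le\beta_s(i)[\beta_s(i_1)+\beta_s(i_2)]$. Summing over $i_1$ yields $\beta_{2s}(v)\le2\beta_s(i)$. Now $\beta_n(w)$ is an average of $\beta_{2s}(v)$ over $w-(n-2s)\le v\le w$. Moreover $\varpi(w)=\beta_s(\lfloor w/2\rfloor)/2$, except that $\varpi(2i)=[\beta_s(i)+\beta_s(i-1)]/4$ when two qubits are unpaired. In all cases $g\le8$, so the protocol is regular.

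Since $g\ge0$, we have $\max_x|h_U(x)|=h_U(0)=\sum_w\varpi(w)g(w)=1$. Parseval's identity gives $V=\sum_w\beta_n(w)g(w)$. Put $t=(w-3n/4)/\sqrt{3n/16}$. The local limit theorem for binomials gives $g(w)=\sqrt2\,e^{-t^2/4}+o(1)$, uniformly for bounded $t$. As $g$ is bounded, $V\to2/\sqrt3$. Therefore
\begin{equation}
\Ex_\rho f^2\le2+2/\sqrt3+o(1)<3.2 .
\end{equation}

Finally, let $\psi$ have stabilizer group $\mathcal S$. Only strings in $\mathcal S\cap L_U$ contribute to $f$, and Gaussian elimination finds this subgroup in time $O(n^3)$. The mean of $|\mathcal S\cap L_U|-1$ is the mean of the estimator in (ii) at $\rho=\psi$, which is at most $1+2/n$. Enumerating the subgroup therefore takes expected time $O(n^3)$.
\end{proof}

For global Clifford measurements, the corresponding worst-case second moment tends to $3$~\cite{HKP}.

\section{Discussion}

Reference~\cite{SPS} asked whether structured estimation tasks need the randomness of a relative-error design. For typical targets the entanglement of the target replaces nearly all of it. One layer of gates on a random matching attains the scaling of global Clifford shadows on every input. Since the Clifford orbit of any pure state is generic, this holds at every level of magic. At fixed error, Theorem~\ref{th:two} gives the price of removing gates from that layer.

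Three questions remain. Our proof uses the fourth moment of the target ensemble to exponential accuracy, so it does not cover targets prepared by logarithmic-depth random circuits. The random matching uses long-range connectivity, and we have not determined the trade-off on a lattice. Finally, the lower bound does not apply to measurements chosen with knowledge of the target.

\appendix

\section{Notation and preliminaries}

Constants $C,c>0$ may change between occurrences, and $n$ is large. Norms of functions on Pauli strings use counting measure. The transform $\mathcal F:a\mapsto\hat a$ is an orthogonal involution. In particular, the matrix $(\chi(P,Q))$ has operator norm $D$. Checking one qubit at a time gives
\begin{equation}\label{eq:sig}
\chi(P,Q)=\sigma(P)\sigma(Q)\sigma(P+Q),\qquad\sum_P\sigma(P)\chi(E,P)=\pm D .
\end{equation}
Hence $\mathcal F$, $\mathcal F\sigma$, $\sigma\mathcal F$ and $\mathcal F\sigma\mathcal F$ are orthogonal matrices with all entries $\pm1/D$. Since $\tilde\psi=D^{-1}\sum_P\sigma(P)\Psi_P$, any function $e$ satisfies
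\begin{equation}\label{eq:dual}
\sum_Ee(E)\,E\psi E=\sum_P\hat e(P)\Psi_P,\qquad\sum_Ee(E)\,E\tilde\psi E=\sum_P\sigma(P)\hat e(P)\Psi_P .
\end{equation}
For a Pauli string $v$, purity gives $(v\psi v)\psi=\Psi_v\psi$. Comparing the components along a string $u$ yields the Fierz identity
\begin{equation}\label{eq:fierz}
\sum_R\chi(v,R)\,\Psi_R\Psi_{R+u}=D\,\Psi_v\Psi_{v+u}.
\end{equation}

We use two standard facts. The Clifford group is a unitary $3$-design~\cite{Webb,Zhu}, so a generic ensemble has the first three moments of the Haar measure. By Witt's theorem, the Clifford group acts transitively on linearly independent tuples of strings with prescribed commutation signs.

\section{Moment functions of generic targets}

Define $T(P,Q,R)=D^{-1}\Ex\tr(\Psi_P\Psi_Q\Psi_R\Psi_{P+Q+R})$.

\begin{lemma}\label{le:mom}
In a generic ensemble, distinct nonzero $P,Q$ satisfy $\Ex\psi_P^2=1/(D+1)$ and $\Ex\psi_P^2\psi_Q^2\le C/D^2$. The latter moment depends only on $\chi(P,Q)$. For linearly independent $P,Q,R$, the value $T(P,Q,R)$ depends only on their three commutation signs, and $|T(P,Q,R)|\le C/D^3$.
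\end{lemma}

\begin{proof}
The operator $\Psi_P$ does not depend on the sign chosen for $P$, so the invariance claims follow from transitivity. We have $\sum_{P\ne0}\psi_P^2=D-1$, and each of the two orbits of pairs has $\Omega(D^4)$ elements. This gives the first two estimates.

Fix $P,Q$, and let $v$ lie in their span. If $v\in\{P,Q\}$, then $|T(P,Q,v)|=\Ex\psi_P^2\psi_Q^2$. If $v\in\{0,P+Q\}$, it is the modulus of the third Haar moment $\Ex\psi_P\psi_Q\psi_{P+Q}$, which is at most $2/D^2$. Equation~\eqref{eq:fierz} with $u=P+Q$ now gives
\begin{equation}
\sum_R\chi(v,R)\,T(P,Q,R)=D\,T(P,Q,v)=O(1/D).
\end{equation}
Removing the four terms with $R$ in the span changes the sum by $O(D^{-2})$. The other $R$ fall into four classes according to $\chi(P,R)$ and $\chi(Q,R)$. Each class has at least $D^2/4-4$ elements, and $T$ is constant on it. Inverting the $4\times4$ Hadamard transform in $v$ shows that each class sum is $O(1/D)$.
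\end{proof}

\begin{lemma}\label{le:four}
For a generic ensemble and real $a$ with $a(0)=0$,
\begin{equation}
\Ex\tr A[a]^4\le C\bigl(\|a\|_4^4+\|\hat a\|_4^4+\|\check a\|_4^4+\|a\|_2^4/D\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The left side is $D\sum a(P)a(Q)a(R)a(S)\,T(P,Q,R)$, summed over $P+Q+R+S=0$. Four nonzero strings with zero sum either coincide in pairs or are distinct. Terms with four equal strings contribute at most $\|a\|_4^4$, because $\Ex\psi_P^4\le1/D$. The other paired terms contribute at most $C\|a\|_2^4/D$.

For distinct strings, $P,Q,R$ are independent. By Lemma~\ref{le:mom}, $T$ is then a combination of the eight products of their commutation signs, with coefficients $O(D^{-3})$. These products are $1$, the six signs of pairs among $P,Q,R,S$, and $\chi(P,Q)\chi(R,S)$. Extending the eight sums to all zero-sum quadruples costs $O(\|a\|_2^4/D^2)$.

Let $(a*a)(u)=\sum_{P+Q=u}a(P)a(Q)$. By Eq.~\eqref{eq:sig}, inserting $\chi(P,Q)$ into this sum gives $\sigma(u)(\sigma a*\sigma a)(u)$. By symmetry of the four strings and Cauchy--Schwarz, each of the eight sums has modulus at most
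\begin{equation}
\|a*a\|_2^2+\|\sigma a*\sigma a\|_2^2=D^2\bigl(\|\hat a\|_4^4+\|\check a\|_4^4\bigr).
\end{equation}
Multiplying by $D\cdot O(D^{-3})$ proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{pr:main}}\label{ap:main}

\subsection{The largest eigenvalue}

Put $K=1.12^n$. Call $a$ \emph{tame} if $\|a\|_3^3,\|\hat a\|_3^3,\|\check a\|_3^3\le K$ and $\|a\|_2^2\le K^3$. Since $1.12^3<\sqrt2$, the number $\eta=K^3/\sqrt D$ is exponentially small.

\begin{lemma}\label{le:spec}
If $a$ is real and tame, then for almost all targets,
$A[a]\preceq\bigl(\max\{0,\max\hat a,\max\check a\}+2^{-cn}\bigr)\id$.
\end{lemma}

\begin{proof}
Let $\theta=\eta^{1/3}/K$. Let $a_1,a_2,a_3$ be the restrictions of $a,\hat a,\check a$ to their entries of modulus above $\theta$, where $a_1$ also keeps the entry at $0$. Each has $\ell_1$ norm at most $\Lambda:=2K/\theta^2=2\eta^{1/3}\sqrt D$. Decompose
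\begin{equation}
a=a_1+\hat a_2+\sigma\hat a_3+r .
\end{equation}

\emph{The remainder.} We have
\begin{equation}
\begin{aligned}
r&=(a-a_1)-\mathcal Fa_2-\sigma\mathcal Fa_3,\\
\hat r&=(\hat a-a_2)-\mathcal Fa_1-\mathcal F\sigma\mathcal Fa_3,\\
\check r&=(\check a-a_3)-\mathcal F\sigma a_1-\mathcal F\sigma\mathcal Fa_2 .
\end{aligned}
\end{equation}
Each bracket has $\ell_4$ norm at most $(\theta K)^{1/4}=\eta^{1/12}$. Every other term has $D^2$ entries bounded by $\Lambda/D$, and so has $\ell_4$ norm at most $2\eta^{1/3}$. Also $\|r\|_2\le3\|a\|_2$, so $\|r\|_2^4/D\le81\eta^2$. Setting $r(0)$ to zero leaves $A[r]$ unchanged and changes these norms by at most $2\Lambda/D$. Lemma~\ref{le:four} gives $\Ex\|A[r]\|\le C\eta^{1/12}$.

\emph{The large values of $a$.} Since $\Ex|\psi_P|\le D^{-1/2}$ for $P\ne0$, we have $\Ex\|A[a_1]\|\le2\eta^{1/3}$.

\emph{The large values of $\hat a$ and $\check a$.} By Eq.~\eqref{eq:dual}, $A[\hat a_2+\sigma\hat a_3]$ differs by at most $2\Lambda/D$ in norm from
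\begin{equation}
\sum_Ea_2(E)\,E\psi E+\sum_Ea_3(E)\,E\tilde\psi E .
\end{equation}
Discard the terms with negative coefficients, which can only increase this operator. Write the rest as $\sum_iw_i|v_i\rangle\langle v_i|$, with $\sum_iw_i\le2\Lambda$. Its norm equals that of the Gram matrix $\sqrt{w_iw_{i'}}\langle v_i|v_{i'}\rangle$, which is at most $\max_iw_i$ plus the Frobenius norm of the off-diagonal part.

For $i\ne i'$ we have $\Ex|\langle v_i|v_{i'}\rangle|^2\le2/D$. Within either family of vectors, this follows from Lemma~\ref{le:mom}. Between the families, Eq.~\eqref{eq:sig} gives
\begin{equation}
\Ex\tr(\psi E\tilde\psi E)=\frac1D\Bigl(1+\frac{\pm D-1}{D+1}\Bigr)\le\frac2D .
\end{equation}
The expected Frobenius norm is therefore at most $2\Lambda\sqrt{2/D}\le C\eta^{1/3}$.

The sum of all error terms has expectation $O(\eta^{1/12})$, and Markov's inequality completes the proof.
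\end{proof}

\subsection{Estimation bias}

\begin{lemma}\label{le:reg}
For a regular protocol and $\lambda\in[0,1]$, the function $a-\lambda/D$ is tame. Moreover, for some $y\in(0,1]$,
\begin{equation}\label{eq:coll}
\frac1D\sum_Pp(P)^2\le2^{-cn},\qquad\frac{(1+y)^n}{D^2}\sum_{P,Q}p(P,Q)^2\,y^{-|P+Q|}\le2^{-cn}.
\end{equation}
\end{lemma}

\begin{proof}
The constant function $\lambda/D$ has $\ell_2$ norm at most $1$, so it changes each relevant norm by at most $1$. Our bounds will leave exponential room for this.

\emph{Case (I).} For independent groups $L,L'$ from the ensemble,
\begin{equation}
\sum_Pp(P)^2\le\sum_{P,Q}p(P,Q)^2=\Ex|L\cap L'|^2 .
\end{equation}
The union of the two matchings consists of at most two paths and some number $N_c$ of cycles. On each component, an element of $L\cap L'$ is determined by its value on one qubit. Hence $|L\cap L'|\le4^{N_c+2}$.

Fix the first matching and the unpaired qubits of the second, and reveal the second matching one pair at a time. When $m$ qubits remain, at most one of the $m-1$ possible partners of a given qubit closes a cycle. Thus
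\begin{equation}
\Ex\,16^{N_c}\le\prod_{m=2}^n\Bigl(1+\frac{15}{m-1}\Bigr)=\mathrm{poly}(n).
\end{equation}
This proves Eq.~\eqref{eq:coll} with $y=1$. Since $|a|\le\mathrm{poly}(n)\,p$, we also get $\|a\|_2\le\mathrm{poly}(n)$, which bounds all three $\ell_3$ norms.

\emph{Case (II).} By convexity, we may condition on the matching and on the Clifford gates of the paired qubits. For each $x$, the average of $(-1)^{x\cdot z}\mathbf 1_{L_U}(P)$ over the remaining gates is a tensor product. An unpaired qubit contributes $(1,\pm\frac13,\pm\frac13,\pm\frac13)$, with equal signs. Its two transforms are $(1,\frac13,\frac13,\frac13)$ and $(0,\frac23,\frac23,\frac23)$, in some order. A pair contributes four nonzero entries, each of modulus one, and so do its transforms. Summing over $x$ gives
\begin{equation}
\|a\|_3^3,\ \|\hat a\|_3^3,\ \|\check a\|_3^3\le\mathrm{poly}(n)\,(10/9)^n4^{n/1000},\qquad\|a\|_2^2\le\mathrm{poly}(n)\,(4/3)^n4^{n/1000}.
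\end{equation}
These are exponentially smaller than $K$ and $K^3$, respectively. The choice $h=\delta_0$ gives the first part of Eq.~\eqref{eq:coll}.

For the second part, take $y=2/3$. An unpaired qubit contributes $1+\frac13+\frac2{3y}=\frac73$ to the sum, and a pair contributes at most $16y^{-2}=36$. The whole expression is at most $(35/36)^n\,7^{n/1000}$.
\end{proof}

Now $A[a]-\lambda\psi=A[a-\lambda/D]-\lambda\id/D$. The two transforms of $a-\lambda/D$ are $\hat a-\lambda\delta_0$ and a function within $1/D$ of $\check a$ at every point. Applying Lemma~\ref{le:spec} to $\pm(a-\lambda/D)$ proves Eq.~\eqref{eq:bias}.

\subsection{Estimation variance}

We have $\Ex_\rho f^2=\tr(\rho\,\Omega)$, where
\begin{equation}
\Omega=\sum_{P,Q\ne0}\kappa(P,Q)\Psi_P\Psi_Q,\qquad\kappa(P,Q)=\Ex_U\,g_U(P)g_U(Q).
\end{equation}
Regularity gives $|\kappa(P,Q)|\le\mathrm{poly}(n)\,p(P,Q)$. In particular, only commuting pairs occur. We group the terms by $u=P+Q$.

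Let $J_u=\{P\notin\{0,u\}:\chi(P,u)=1\}$. For $P\in J_u$, define the real number $\xi_u(P)$ by $\Psi_P\Psi_{P+u}=\xi_u(P)\,u$. For $u=0$, the average of $\xi_0(P)=\psi_P^2$ over $J_0$ is $1/(D+1)$. For $u\ne0$, use Eq.~\eqref{eq:fierz} with $v=0$. The anticommuting terms cancel in pairs, leaving $\sum_{J_u}\xi_u=(D-2)\psi_u$. As $|J_u|=D^2/2-2$, the average of $\xi_u$ is $2\psi_u/(D+2)$.

Split $P\mapsto\kappa(P,P+u)$ on $J_u$ into its mean and a zero-sum part $k_u$, and put $\omega_u=\sum_{P\in J_u}k_u(P)\xi_u(P)$. Then
\begin{equation}\label{eq:Om}
\Omega=\frac{\sum_{P\ne0}\kappa(P,P)}{D+1}\,\id+\frac{2D}{D+2}\,A[a']+\sum_u\omega_u\,u ,
\end{equation}
where $a'(u)=D^{-1}\sum_{P\in J_u}\kappa(P,P+u)$ for $u\ne0$.

By Parseval's identity, the first term is at most $V\id$. By the convolution theorem, $a'$ agrees on $u\ne0$ with the function that Eq.~\eqref{eq:mean} assigns to the kernel $h_U'=h_U^2-2g_U(0)h_U/D$. This kernel is again regular. By Eq.~\eqref{eq:resp}, both of its response functions are at most $V_\infty+\mathrm{poly}(n)/D$. Lemmas~\ref{le:spec} and~\ref{le:reg} therefore bound the second term by $(2V_\infty+2^{-cn})\id$ for almost all targets.

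It remains to bound the last term. By Lemma~\ref{le:mom}, for $P,P'\in J_u$,
\begin{equation}
\Ex\,\xi_u(P)\xi_u(P')=\alpha+\alpha'\chi(P,P')+\alpha''\,\mathbf 1\{P'\in\{P,P+u\}\}.
\end{equation}
For $u\ne0$, $\alpha'=O(D^{-3})$ and $\alpha''=O(D^{-2})$. For $u=0$, both bounds are larger by a factor $D$. The constant $\alpha$ does not contribute to $\Ex\omega_u^2$, because $k_u$ sums to zero. Since the matrix $\chi$ has norm $D$,
\begin{equation}
\Ex\omega_0^2\le\frac CD\sum_P\kappa(P,P)^2,\qquad\Ex\omega_u^2\le\frac C{D^2}\sum_P\kappa(P,P+u)^2\quad(u\ne0).
\end{equation}

Let $\mathcal T$ contain each qubit independently with probability $y$. For every state $\rho$,
\begin{equation}
\sum_uy^{|u|}\tr(\rho u)^2=\Ex_{\mathcal T}\,2^{|\mathcal T|}\tr\rho_{\mathcal T}^2\le(1+y)^n .
\end{equation}
Cauchy--Schwarz then gives
\begin{equation}
\Bigl\|\sum_{u\ne0}\omega_uu\Bigr\|^2\le(1+y)^n\sum_{u\ne0}y^{-|u|}\omega_u^2 .
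\end{equation}
By Eq.~\eqref{eq:coll}, this quantity and $\omega_0^2$ have exponentially small expectations. Markov's inequality and Eq.~\eqref{eq:Om} prove Eq.~\eqref{eq:var}. \qed

\section{The thresholds}\label{ap:thr}

Write $e_k=\mu+3^{-k}q(k)-\delta_{k,0}$, so that $e_k\to\mu$. For constant $q$ we have $3e_1-e_0-2\mu=1$. Hence $\epsilon_0\ge1/6$, and $\mu=-1/6$, $q=1$ attains this value. For linear $q$ we have $6e_1-e_0-9e_2+4\mu=1$. Hence $\epsilon_1\ge1/20$, and $\mu=1/20$, $q(k)=\frac9{10}(1-k)$ attains it.

For general $j$, let $B(z)=(1-3z)/(3-z)$. On the unit circle $|B|=1$ and $|B'|\le2$. The rational function $1-(B/3)^{j+1}$ vanishes at infinity, and its only pole is at $3$, of order $j+1$. Its Taylor coefficients are therefore $3^{-k}q(k)$ with $\deg q\le j$. The coefficients of $B^{j+1}$ have modulus at most one, so $\epsilon_j\le3^{-j-1}$.

Next let $\nu(z)=\sum_k\nu_kz^k=(1-z)B(z)^{j+1}$. It vanishes at $1$, and to order $j+1$ at $1/3$. Thus $\sum_k\nu_ke_k=-\nu_0=-3^{-j-1}$ for every $\mu$ and every $q$ of degree at most $j$. Cauchy--Schwarz and Parseval's identity for the derivative bound the coefficient $\ell_1$ norm of $B^{j+1}$ by $1+2(j+1)\pi/\sqrt6\le4(j+1)$. Hence $\|\nu\|_1\le8(j+1)$, which completes Eq.~\eqref{eq:thrb}.

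\begin{lemma}\label{le:dual}
If $j\ge1$ and $\epsilon<\epsilon_{j-1}$, there is a real polynomial $\nu(z)=\sum_k\nu_kz^k$ with $\sum_k|\nu_k|=1$, $\nu_0>\epsilon$, $\nu(1)=0$, and a zero of order at least $j$ at $1/3$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the finite-dimensional space of sequences $\mu+3^{-k}q(k)$ with $\deg q<j$. For some $m$, the distance from $\delta_0$ to $\mathcal W$ in $\ell_\infty(\{0,\dots,m\})$ exceeds $\epsilon$. Otherwise there would be an $\epsilon$-approximant for every $m$. These are bounded in $\mathcal W$, since restriction to a long enough initial segment is injective. A limit point would contradict $\epsilon<\epsilon_{j-1}$.

Finite-dimensional duality now gives $(\nu_k)_{k\le m}$ of unit $\ell_1$ norm that annihilates $\mathcal W$ and has $\nu_0>\epsilon$. Annihilating the sequences $1$ and $(k)_r3^{-k}$ for $r<j$ gives the stated zeros.
\end{proof}

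\section{Proof of Theorem~\ref{th:two}(ii)}\label{ap:low}

For $j=0$, at least one copy is needed because $\epsilon<1/2$. Let $j\ge1$. Then $\epsilon<\epsilon_{j-1}$, and we take $\nu$ from Lemma~\ref{le:dual}.

\emph{Two inputs.} Let $\mathcal R$ apply one of the $3n$ weight-one Pauli errors uniformly at random. Then $\mathcal R(P)=z_PP$, with $z_P=1-4|P|/(3n)\in[-1/3,1]$. The maps
\begin{equation}
\mathcal N_\pm=2\sum_k\max(\pm\nu_k,0)\,\mathcal R^k
\end{equation}
are self-adjoint unital channels. Fix $\zeta>0$ with $(1-\zeta)\nu_0>\epsilon$, and put
\begin{equation}
\rho_\pm=(1-\zeta)\,\mathcal N_\pm(\psi)+\zeta\,\id/D .
\end{equation}
For $k\ge1$, $|\tr\psi\mathcal R^k(\psi)|\le D^{-1}\sum_P\psi_P^2|z_P|$. The expectation of this bound is $O(n^{-1/2})$, since $z_P$ has mean zero and variance $1/(3n)$ for uniform $P$. With probability $1-o(1)$, the fidelities of $\rho_+$ and $\rho_-$ therefore differ by $2(1-\zeta)\nu_0-o(1)>2\epsilon$.

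A protocol that succeeds on $9/10$ of the targets thus identifies the sign with probability at least $0.81-o(1)$ under either hypothesis. By Pinsker's inequality, the relative entropy $\mathrm{KL}$ between the two joint laws of target and measurement record is $\Omega(1)$.

\emph{One measurement.} On any branch of the circuit, at least $n-2G$ input qubits meet no two-qubit gate. The corresponding POVM element is a tensor product of single-qubit operators on those qubits and one operator on the rest. Refining by spectral decomposition can only increase $\mathrm{KL}$. We may therefore assume that the elements are $Dw_\phi\phi$, where each pure state $\phi$ has this product form, $\sum_\phi w_\phi=1$, and $\sum_\phi w_\phi\phi=\id/D$. For continuous outcomes, read the sums as integrals.

Put $W_\phi=(\mathcal N_+-\mathcal N_-)(\phi)$, which is traceless. Under the probability distribution $\tr(\phi P)^2/D$ on strings, each untouched qubit contributes an independent fair bit to $|P|$. The other qubits contribute at most $2G$. Also $|\nu(z_P)|\le C|z_P-1/3|^j$, and $z_P-1/3=-\frac4{3n}(|P|-n/2)$. Hence
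\begin{equation}\label{eq:W}
\tr W_\phi^2=\frac4D\sum_P\tr(\phi P)^2\,\nu(z_P)^2\le C\,\Gamma^{-2j}.
\end{equation}
Every outcome has probability at least $\zeta w_\phi$. Bounding relative entropy by the $\chi^2$ divergence, the contribution of one copy to $\mathrm{KL}$, given $\psi$ and the earlier record, is at most
\begin{equation}\label{eq:step}
\zeta^{-1}\sum_\phi w_\phi D^2\tr(\psi W_\phi)^2 .
\end{equation}

\emph{Nonadaptive protocols.} Here the POVM is independent of $\psi$. In a generic ensemble, $D^2\,\Ex\tr(\psi W_\phi)^2\le\tr W_\phi^2$. For $N$ copies, the chain rule gives $\mathrm{KL}\le CN\Gamma^{-2j}$, as required.

\emph{Adaptive protocols.} Let $\psi$ be Haar random. Under $\rho_+$, a given record of $t$ copies has probability $\tr(M\psi^{\otimes t})$ for some $M\succeq0$. Project $M$ onto the symmetric subspace and normalize it to unit trace. Let $M_1,M_2$ be its one- and two-copy marginals. We use the formula~\cite{Harrow}
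\begin{equation}
\Ex\psi^{\otimes m}=\frac{\sum_{\pi\in S_m}\pi}{D(D+1)\cdots(D+m-1)}
\end{equation}
for $m=t$ and $m=t+2$. For traceless Hermitian $W$, sorting the permutations by the positions of the last two copies in their cycles gives
\begin{equation}
\Ex\bigl[\tr(\psi W)^2\,\big|\,\text{record}\bigr]=\frac{\tr W^2+2t\tr(M_1W^2)+t(t-1)\tr(M_2\,W\otimes W)}{(D+t)(D+t+1)} .
\end{equation}
Since $2W\otimes W\preceq W^2\otimes\id+\id\otimes W^2$, the numerator is at most $\tr W^2+t(t+1)\tr(M_1W^2)$. Moreover,
\begin{equation}
W_\phi^2\preceq2\mathcal N_+(\phi)^2+2\mathcal N_-(\phi)^2\preceq2\mathcal N_+(\phi)+2\mathcal N_-(\phi),
\end{equation}
so unitality gives $\sum_\phi w_\phi W_\phi^2\preceq4\id/D$. Averaging Eq.~\eqref{eq:step}, using Eq.~\eqref{eq:W}, and summing over $t<N$, we obtain
\begin{equation}
\mathrm{KL}\le\zeta^{-1}\bigl(CN\Gamma^{-2j}+4N^3/D\bigr).
\end{equation}
As $\mathrm{KL}=\Omega(1)$ and $\Gamma^{2j}\le n^j$, this forces $N=\Omega(\Gamma^{2j})$. \qed

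\end{document}
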